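# Non-stochastic Best Set Identification and the Price of an Unknown Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive Halving finds the best of $n$ convergent loss sequences without knowing how fast they converge, using $O(\log n)$ times the budget of an oracle that knows the limits and the rate. We ask whether the rate can still be ignored when the goal is the best *set* of arms, as when a model is assembled from separately trained parts. Against an oracle held to any constant safety factor above 2, an algorithm that is told the rate pays a factor $O(\log^2 n)$. Without the rate, the optimal factor is $2^{\Theta(\sqrt{\log n})}$, for deterministic and randomized algorithms alike. The upper bound holds for every family of sets and observes only $(1+o(1))n$ losses. The lower bound holds already for shortest paths in series-parallel graphs. A polylogarithmic factor is restored by a safety factor of $(\log n)^{1/2+o(1)}$ for deterministic algorithms, and of only $(\log\log n)^{\Theta(1)}$ for randomized ones.

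## 1 Introduction

Early stopping methods for hyperparameter optimization compare partially trained models. Jamieson and Talwalkar (2016) gave this practice a foundation by treating each training run as an arm whose losses converge inside an unknown envelope $\bar\gamma$. Their analysis of Successive Halving suggests that there is little reason to model $\bar\gamma$, since an algorithm that never refers to it loses only a logarithmic factor.

Often, however, the thing to be selected is a combination of runs. A system may contain one model for each of several tasks, with constraints on which models can be used together, and its loss is the sum of theirs. This leads to a question: *What is knowledge of the convergence rate worth when the answer is a set of arms?*

Two difficulties arise that are absent for single arms.

1. A comparison of two sets adds up errors from arms trained for very different lengths of time. The right allocation therefore depends on the shape of $\bar\gamma$, which is an arbitrary non-increasing function.
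2. There may be exponentially many sets, with gaps on arbitrarily many scales, so we cannot afford a round for each set or each scale.

We show that the first difficulty has a cost that exceeds every power of $\log n$ but is smaller than every power of $n$, and that the second adds nothing to this order of growth.

Section 2 defines the problem and reviews related work. Section 3 presents the algorithm, the matching lower bound and the effect of randomization. Section 4 relates the results to hyperparameter optimization, and Section 5 lists what remains open. The work is theoretical and concerns the number of pulls, not running time.

## 2 Non-stochastic best set identification

An oblivious adversary fixes real losses $\ell_{i,t}$ for arms $i\in[n]$ and times $t\ge1$, such that each limit $\nu_i=\lim_t\ell_{i,t}$ exists. Their envelope is
$$\bar\gamma(t)=\max_{i}\ \sup_{s\ge t}|\ell_{i,s}-\nu_i| .$$
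We are given a family $\mathcal F$ of at least two subsets of $[n]$. We write $\nu(Z)=\sum_{i\in Z}\nu_i$, assume that $\nu$ has a unique minimizer $Z^*\in\mathcal F$, and put $\Delta(Z)=\nu(Z)-\nu(Z^*)$. Throughout, $n\ge4$ and $\log$ is in base 2.

> **Best Set Problem**
>
> **input:** the family $\mathcal F$ and a budget $B$
>
> The algorithm adaptively makes at most $B$ pulls. After the $t$th pull of arm $i$ it may observe $\ell_{i,t}$.
>
> **output:** a guess for $Z^*$

Our benchmark is an oracle that knows $\nu$ and $\bar\gamma$ and buys the cheapest allocation that separates $Z^*$ from every rival with a *safety factor* $\kappa\ge1$:
$$H_\kappa=\min\Big\{\sum_i t_i:\ t\in\{1,2,\dots\}^n,\ \ \kappa\!\!\sum_{i\in Z\triangle Z^*}\!\!\bar\gamma(t_i)<\Delta(Z)\ \text{ for all }Z\in\mathcal F\setminus\{Z^*\}\Big\}.$$
An algorithm has *price* $R\ge1$ if it returns $Z^*$ whenever $B\ge RH_\kappa$. We consider the best achievable price, for the worst family on $n$ arms, in three settings.

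- $R_{\rm known}(n,\kappa)$: the algorithm is deterministic and is told $\bar\gamma$.
- $R_{\rm det}(n,\kappa)$: the algorithm is deterministic and is not told $\bar\gamma$.
- $R_{\rm rand}(n,\kappa)$: the algorithm is not told $\bar\gamma$ and must succeed with probability at least $2/3$.

Uniform allocation shows that all three are at most $n$. The next example explains why we take $\kappa>2$.

**Example 1.** Let $\mathcal F$ consist of the singletons, sorted by their gaps $\Delta_i$, and let $\bar\gamma^{-1}(a)=\min\{t:\bar\gamma(t)\le a\}$. By Theorem 1 of Jamieson and Talwalkar (2016), Successive Halving succeeds if
$$B>2\lceil\log n\rceil\max_{i\ge2}\,i\big(1+\bar\gamma^{-1}(\Delta_i/2)\big).$$
Since $H_2\ge(i-1)\bar\gamma^{-1}(\Delta_i/2)$, its price is $O(\log n)$ for $\kappa\ge2$.

For $\kappa<2$, let every loss be $0$ before time $n$. From time $n$ on, let one random arm have loss $-1$ and the others $+1$. Then $H_\kappa<2n$, yet any algorithm succeeds with probability at most $(B/n+1)/n$. All three prices are therefore $\Theta(n)$.

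| Setting | Price, constant $\kappa>2$ | Safety factor needed for a polylogarithmic price |
|---|---|---|
| Single arms (earlier work) | $O(\log n)$ | $2$ |
| Sets, envelope known | $O(\log^2n)$ | any constant above $2$ |
| Sets, deterministic | $2^{\Theta(\sqrt{\log n})}$ | $(\log n)^{1/2+o(1)}$ |
| Sets, randomized | $2^{\Theta(\sqrt{\log n})}$ | $(\log\log n)^{\Theta(1)}$ |

*Table 1. The last three rows are proved in this paper.*

### 2.1 Related work

Successive Halving is due to Karnin et al. (2013). Its non-stochastic analysis has been extended to randomly sampled arms (Li et al., 2018) and to arms queried in groups (Brandt et al., 2022). The latter setting is called combinatorial, but its goal is still one arm. Fiegel et al. (2020) adapt to an unknown bias function in multi-fidelity optimization, where again each candidate is evaluated by itself. We know of no earlier result for sums of arms with an unknown envelope.

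The stochastic best set problem was introduced by Chen et al. (2014), and Chen et al. (2017) compare against an oracle allocation. The closest algorithm to ours is Fixed Budget Peace (Katz-Samuels et al., 2020), which discards the sets with the worst estimates and recomputes a design for the differences among the survivors. We borrow that outline. There the law of the noise is known, so there is one design objective. Here there is one for each possible envelope, and errors need not cancel. The cost of not knowing the *gaps* in stochastic problems is studied by Carpentier and Locatelli (2016) and Balagopalan et al. (2026). Optimization under explorable uncertainty (Kahan, 1991) also competes with a cheapest certificate, but takes the error intervals as input.

Serving many objectives with a few solutions is the portfolio problem of Gupta et al. (2023). Our Lemma 2 is an online counterpart, for down-closed bodies, of Barvinok's (2012) approximation of convex bodies by polytopes with few vertices. Its proof combines the product maximization behind Lozanovskii's (1969) factorization with the splitting argument for cover-free families (Erdős et al., 1985). Our lower bounds use sets with small intersections obtained from codes, as in Kautz and Singleton (1964).

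## 3 Proposed algorithm and analysis

The algorithm has integer parameters $\rho\ge2$ and $N\ge1$, and we assume $B\ge2n$. Let $L=1+\lceil\log_\rho n\rceil$. Losses are observed only at the checkpoints
$$\tau_k=\rho^k\lfloor B/(2n)\rfloor,\qquad k=0,\dots,L-1 .$$
An arm pulled $\tau_k$ times is at *level* $k$. We write $T_i$ for the current level of arm $i$ and $\hat\nu_i$ for its loss at that level.

A *plan* is a vector of levels $u$ with $\sum_i(\tau_{u_i}-\tau_0)\le B/(2N)$. To *execute* it is to raise each arm to level $\max\{T_i,u_i\}$. A *profile* is a non-negative, non-increasing function $g$ on the levels, which we regard as a guess at the envelope. For $\mathcal A\subseteq\mathcal F$, define the *width*
$$w(\mathcal A,g,u)=\max_{Z,Z'\in\mathcal A}\ \sum_{i\in Z\triangle Z'}g(u_i).$$
It bounds the error of any comparison within $\mathcal A$ if the guess is right.

> **Hedged Rejects**
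>
> **Initialize:** pull every arm $\tau_0$ times and set $\mathcal A=\mathcal F$.
>
> **While** $|\mathcal A|>1$:
> - If some profile $g$ and plan $u$ satisfy $w(\mathcal A,g,u)\le1$ and $w(\mathcal A,g,T)>\kappa/2$, execute $u$.
> - Otherwise, remove from $\mathcal A$ one set with the largest $\hat\nu(Z)$.
>
> **output:** the remaining set

Like Successive Rejects (Audibert et al., 2010), the algorithm discards one candidate at a time. It does so only when no envelope would make some other plan much better than the current allocation. The test amounts to finitely many linear programs in $g$.

### 3.1 Analysis of Hedged Rejects

The main issue is whether hedging against every envelope is affordable. Once a plan has been executed for a profile, that profile has width at most 1 for the rest of the run, and so does every convex combination of such profiles. Each new execution therefore needs a profile well outside a growing convex set in dimension $L$. For constant $\kappa>2$ this can happen only $2^{O(L)}\log n$ times. Rounding to the checkpoints costs a further factor $\rho\approx n^{1/L}$, and the two costs balance at $L\approx\sqrt{\log n}$. The appendices contain the proofs.

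**Theorem 1 (Unknown envelope – sufficiency).** *Let $\kappa>2$ and $\rho\ge2$. Put*
$$m=\max\{1,\lfloor\kappa/4\rfloor\},\quad\theta=\frac\kappa2-m,\quad d=\Big\lceil\frac{2L}{m\theta}\Big\rceil,\quad N=\Big\lceil15L\ln(\kappa n)\binom{L+d}{d}\Big\rceil .$$
*Hedged Rejects makes at most $B$ pulls, observes at most $n+4n/(\rho-1)$ losses, and returns $Z^*$ if $B\ge2\rho NH_\kappa$. Consequently $R_{\rm det}(n,\kappa)\le2^{O(\sqrt{\log n})}$ for each constant $\kappa>2$. Uniformly for $4\le\kappa\le n$,*
$$R_{\rm det}(n,\kappa)\le O(\log^3n)\cdot2^{O(\sqrt{\log n\,\log\kappa}\,/\kappa)} .$$

The price does not depend on $|\mathcal F|$, the gaps or the budget. For constant $\kappa$ we take $\rho=2^{\lceil\sqrt{\log n}\rceil}$, so only $(1+o(1))n$ losses are observed.

### 3.2 Comparison to a strategy that knows the envelope

The oracle knows both $\nu$ and $\bar\gamma$. Ignorance of $\nu$ alone is cheap.

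**Theorem 2 (Known envelope – sufficiency).** *For each constant $\kappa>2$, $R_{\rm known}(n,\kappa)=O(\log^2n)$.*

Ignorance of $\bar\gamma$ is expensive for every algorithm.

**Theorem 3 (Unknown envelope – necessity).** *Let $\kappa\ge1$ and $\sigma=\lfloor8\kappa\rfloor+1$. Then*
$$R_{\rm det}(n,\kappa)\ge\frac{2^{\lfloor\sqrt{\log n}/(6\sigma)\rfloor}}{16\log n},\qquad R_{\rm rand}(n,\kappa)\ge\frac{2^{\lfloor\sqrt{\log n}/(2(13\sigma^3)^\sigma)\rfloor}}{16\log n}.$$
*Both bounds hold when $\mathcal F$ is the set of source–sink paths of a series-parallel graph, each loss sequence is non-increasing and changes at most once, and the loss is observed after every pull.*

**Corollary.** *For every constant $\kappa>2$, both $R_{\rm det}(n,\kappa)$ and $R_{\rm rand}(n,\kappa)$ are $2^{\Theta(\sqrt{\log n})}$.*

The graph has many parallel branches, and the envelope is a staircase whose steps spell a codeword for the branch containing $Z^*$. Under that envelope, the errors along a branch add up to something significant only if its codeword largely agrees with the true one. The oracle can leave all other branches lightly trained. An algorithm that is not told the envelope has to search them.

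### 3.3 Spot checks

By Theorems 1 and 3, a deterministic algorithm needs $\kappa=\Omega(\sqrt{\log n}/\log\log n)$ to reach a polylogarithmic price, and $\kappa$ of order $\sqrt{\log n/\log\log n}$ suffices. A randomized algorithm needs far less. Small errors matter only if many arms have them, and then they can be detected by training a random sample of the arms in a plan.

**Theorem 4.** *There is an absolute constant $C$ such that $R_{\rm rand}(n,\kappa)=O(\log^4n)$ whenever $\kappa\ge C(\log\log n)^2$.*

At $\kappa=C(\log\log n)^2$ every deterministic algorithm still pays $2^{(\log n)^{1/2-o(1)}}$, so randomization gives a superpolylogarithmic saving. Theorem 3 also shows that a polylogarithmic randomized price requires $\kappa=\Omega(\log\log n/\log\log\log n)$.

**Example 2.** Suppose $\bar\gamma(t)\le ct^{-\alpha}$, and let $H$ be the oracle budget computed from $ct^{-\alpha}$ with safety factor 1. Scaling up its allocation gives $H_\kappa\le\lceil\kappa^{1/\alpha}\rceil H$. For each fixed $\alpha>0$, the algorithm of Theorem 4 therefore succeeds with a budget of $O(H\log^4n\,(\log\log n)^{2/\alpha})$. It is told neither $c$ nor $\alpha$, nor that a power law holds.

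## 4 Hyperparameter optimization for composite models

Consider a system that serves several tasks or segments of users. An arm is one training run for one part of the system, a pull is one iteration, and $\ell_{i,t}$ is the run's contribution to the total validation loss. The family $\mathcal F$ lists the combinations that can be deployed, for example those that cover every segment within a memory limit. Applying Successive Halving with one arm per combination gives a sufficient budget of at least $|\mathcal F|$, which may be exponential in $n$. Theorem 1 gives $n^{o(1)}H_\kappa$.

The families in Theorem 3 have the same form. One chooses an architecture, then a hyperparameter setting for each of its tasks, and each setting is scored by the total loss of several runs. Their learning curves have long plateaus followed by sudden drops. Example 2 shows that the price is polylogarithmic when the benchmark uses a power law instead.

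## 5 Future directions

Our algorithms enumerate sets and plans. An implementation that only calls a linear optimization oracle for $\mathcal F$ would be needed in practice. The lower bounds are asymptotic, and we have not optimized their constants.

Three quantitative questions remain open. The deterministic bounds differ by a factor $\sqrt{\log\kappa}$ in the exponent. The randomized threshold lies between $\log\log n/\log\log\log n$ and $(\log\log n)^2$, up to constants. Finally, at $\kappa=2$ exactly we have no upper bound better than $n$ for general families.

## A Proof of Theorem 1

The width is defined for every vector $g\ge0$, and is convex, homogeneous and non-decreasing in $g$. It does not increase when $\mathcal A$ shrinks. If $g$ is a profile, it does not increase when levels rise.

Let $g^*(k)=\bar\gamma(\tau_k)$ be the true profile. For $\mathcal A$ with at least two members, put
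$$E=\max_{Z\in\mathcal A}\Delta(Z)>0,\qquad{\rm err}=\max_{Z,Z'\in\mathcal A}\sum_{i\in Z\triangle Z'}|\hat\nu_i-\nu_i|\ \le\ w(\mathcal A,g^*,T).$$
Comparing $Z^*$ with a set whose gap is $E$ shows that
$$Z^*\in\mathcal A\ \text{ and }\ {\rm err}<E\quad\Longrightarrow\quad Z^*\text{ does not maximize }\hat\nu\text{ on }\mathcal A.\tag{1}$$

**Lemma 1.** *For any $\rho\ge2$ and $N\ge1$, if $B\ge2\rho NH_\kappa$ then there is a plan $u^*$ with $w(\mathcal A,g^*,u^*)<2E/\kappa$ for every $\mathcal A$ with at least two members.*

*Proof.* Let $t$ attain $H_\kappa$. Since $\tau_0\ge B/(4n)$, we have $\tau_{L-1}\ge n\tau_0\ge B/4\ge H_\kappa$. So there is a least level $u_i^*$ with $\tau_{u_i^*}\ge t_i$. It satisfies $\tau_{u_i^*}-\tau_0\le\rho t_i$, and $\rho H_\kappa\le B/(2N)$, so $u^*$ is a plan.

Every $Z\in\mathcal A$ has $\sum_{i\in Z\triangle Z^*}g^*(u_i^*)<E/\kappa$. The claim follows from $Z\triangle Z'\subseteq(Z\triangle Z^*)\cup(Z'\triangle Z^*)$. ∎

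**Lemma 2.** *Let $x_0=(1/n,\dots,1/n)$ and $x_1,\dots,x_s\in[0,\kappa]^L$. Suppose that no $x_j$ with $j\ge1$ is coordinatewise at most $\kappa/2$ times a convex combination of $x_0,\dots,x_{j-1}$. Then $s\le N$, with $N$ as in Theorem 1.*

*Proof.* We scan the sequence while maintaining a strictly positive convex combination $p$ of the points seen so far, initially $p=x_0$. Call $x_j$ *large* if $\sum_kx_j(k)/p(k)>2L$. In that case, replace $p$ by $(1-\eta)p+\eta x_j$, where $\eta=1/(4L)$. This multiplies $\prod_kp(k)$ by at least
$$(1-\eta)^L\prod_k\Big(1+\eta\frac{x_j(k)}{p(k)}\Big)\ge\frac34\cdot\frac32=\frac98 .$$
The product starts at $n^{-L}$ and never exceeds $\kappa^L$. Hence at most $X=9L\ln(\kappa n)$ points are large.

Now consider a run of consecutive points that are not large, during which $p$ is fixed. For $x$ in the run, let $v_x(k)=\lfloor x(k)/(\theta p(k))\rfloor$, so that $\|v_x\|_1\le2L/\theta\le md$. Call a non-negative integer vector with coordinate sum at most $d$ a *piece*. There are $\binom{L+d}d$ pieces, and each $v_x$ is a sum of $m$ of them.

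Suppose that each of the $m$ pieces of $v_{x_j}$ were dominated by $v_{x_i}$ for some earlier point $x_i$ of the run. Then, for some $i_1,\dots,i_m<j$,
$$x_j\le\theta p+x_{i_1}+\dots+x_{i_m}.$$
Since $\theta+m=\kappa/2$, this contradicts the hypothesis. So each $v_{x_j}$ dominates a piece that no earlier vector of the run dominates, and the run has length at most $\binom{L+d}d$.

Altogether $s\le X+(X+1)\binom{L+d}d\le N$, using $\binom{L+d}d\ge2$ and $L\ln(\kappa n)\ge1$. ∎

**Pulls.** Let $g_j$ trigger the $j$th execution, and put $x_j=\min\{g_j,\kappa\}$. This profile satisfies the same two inequalities, because any sum containing a truncated term still exceeds $\kappa/2$. From that execution on, $w(\mathcal A,x_j,T)\le1$. Also $w(\mathcal A,x_0,T)\le1$ at all times.

Just before the $j$th execution, every convex combination of $x_0,\dots,x_{j-1}$ thus has width at most 1, while $x_j$ has width above $\kappa/2$. By Lemma 2 there are at most $N$ executions. They use at most $B/2$ pulls, as does the initialization.

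**Observed losses.** The number of arms that reach level $k\ge1$ is at most
$$\frac{B/2}{\tau_k-\tau_0}\le\frac{2n}{\rho^k-1}\le\frac{4n}{\rho^k}.$$
Summing over $k$ and adding the $n$ initial observations gives the stated bound.

**Correctness.** Suppose $Z^*\in\mathcal A$ and a set is about to be removed. By Lemma 1 we can choose $c$ with $w(\mathcal A,g^*,u^*)<c<2E/\kappa$. The pair $(g^*/c,u^*)$ did not trigger an execution, so
$${\rm err}\le w(\mathcal A,g^*,T)\le c\kappa/2<E .$$
By (1), the removed set is not $Z^*$.

**Choice of $\rho$.** For constant $\kappa>2$ we have $d=O(L)$, so $\binom{L+d}d=2^{O(L)}$. Taking $\rho=2^{\lceil\sqrt{\log n}\rceil}$ gives $2\rho N=2^{O(\sqrt{\log n})}$.

For $4\le\kappa\le n$ we have $m\ge\kappa/8$ and $\theta\ge\kappa/4$, so $d\le d'=\lceil64L/\kappa^2\rceil$. Hence
$$\ln\binom{L+d}d\le d'\ln\Big(e+\frac{eL}{d'}\Big)\le\frac{64L}{\kappa^2}\ln\Big(e+\frac{e\kappa^2}{64}\Big)+\ln(e+eL).$$
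Let $y=\sqrt{\log n\log\kappa}/\kappa$ and $\rho=2^{\lceil y\rceil}$. Then $L=O(\log n)$ and $L\le2+(\log n)/y$, so $L\log\kappa/\kappa^2\le y+O(1)$. It follows that $2\rho N=O(\log^3n)\,2^{O(y)}$. ∎

## B Proof of Theorem 2

Run Hedged Rejects with $\rho=2$ and $N=L(1+\lceil\log_{\kappa/2}n\rceil)$, allowing only positive multiples of $g^*$ in the test. The correctness argument of Appendix A used no other profiles, so it remains to count executions.

The quantity $W=w(\mathcal A,g^*,T)$ never increases. It is positive before each execution, and the execution reduces it to less than $2W/\kappa$. A positive value of $W$ lies in $[g^*(k),ng^*(k)]$, where $g^*(k)$ is the largest term of a maximizing sum. Each of these $L$ intervals contains at most $1+\log_{\kappa/2}n$ of the values taken just before executions. There are therefore at most $N$ executions, and the price is at most $4N=O(\log^2n)$. ∎

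## C Proof of Theorem 3

### C.1 A family of instances

The construction takes the following data:

- $M$ *branches*, where $M\ge2$ is a power of two;
- *types* $k\in[Q]$ with weights $\omega_1\ge\dots\ge\omega_Q>0$;
- for each branch $h$, a set of types $P_h$ of total weight $\omega(P_h)=1$;
- for each type $k$, an equivalence relation $\sim_k$ on the branches, with $m_k$ classes of equal size.

We require that, for all $h\ne h'$,
$$\omega\big(\{k\in P_h\cap P_{h'}:h\not\sim_kh'\}\big)\le2/\sigma.\tag{2}$$

**The graph.** Let $a_k=\sigma^Q(2M)^{Q+1-k}$. The branches join the source to the sink in parallel. Branch $h$ is a series of *stages* $(h,k)$, one for each $k\in P_h$. Stage $(h,k)$ consists of $a_k/\sigma^k$ parallel *strands*, each a path of $\sigma^k$ edges. The arms are the edges, and their number is at most
$$n_0=2Ma_1=\sigma^Q(2M)^{Q+1}.$$
We will have $n_0\le n$, and hence $Q\le\log n$. We pad to $n$ arms with arms that belong to no set.

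**The losses.** Let $U=nMa_1$, $D_0=1$ and, for $k\ge1$,
$$D_k=\frac{Um_k}{Ma_k}=nm_k(2M)^{k-1},\qquad c_k=\frac{\omega_k}{\sigma^k}.$$
The integers $D_k$ increase strictly, and $c_{k+1}\le c_k/\sigma$.

To *plant* an instance, choose a path $Z^*$ in some branch $h$ and mark at least half of the edges in each of its strands. A marked edge of type $k$ has loss $0$ before time $D_k$ and loss $-c_k$ from time $D_k$ on. All other losses are $0$. Then $Z^*$ is the unique best path, and
$$\bar\gamma(t)=\max\big(\{0\}\cup\{c_k:k\in P_h,\ D_k>t\}\big).$$

**Lemma 3.** *Every planted instance has $H_\kappa\le2QU$.*

*Proof.* Pull each edge of stage $(h',k)$ exactly $D_k$ times if $h'\sim_kh$, and $D_{k-1}$ times otherwise. Pull each padding arm once.

For each $k$, the edges of the first kind cost at most $(M/m_k)a_kD_k=U$. Those of the second kind cost at most $Ma_kD_{k-1}$. This equals $Um_{k-1}/(2M)$ for $k\ge2$ and $U/n$ for $k=1$, so it is at most $U/2$. The padding costs at most $n\le U/2$. The total is at most $2QU$.

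We have $\bar\gamma(D_k)\le c_k/\sigma$ and $\bar\gamma(D_{k-1})\le c_k$. If $k\notin P_h$, then also $\bar\gamma(D_{k-1})\le c_k/\sigma$. So the sum of $\bar\gamma(t_i)$ over a strand of stage $(h',k)$ is at most $\omega_k$ if $k$ belongs to the set in (2), and at most $\omega_k/\sigma$ otherwise.

Let $Z\ne Z^*$. If $Z$ lies in branch $h$ and differs from $Z^*$ in the set of types $S$, then
$$\Delta(Z)\ge\frac{\omega(S)}2,\qquad\sum_{i\in Z\triangle Z^*}\bar\gamma(t_i)\le\frac{2\omega(S)}\sigma.$$
If $Z$ lies in another branch, then $\Delta(Z)\ge1/2$, and by (2) the sum is at most $1/\sigma+1/\sigma+2/\sigma$. Since $\sigma>8\kappa$, the constraint defining $H_\kappa$ holds in both cases. ∎

**Lemma 4.** *For every integer $r\ge1$, a set of size $6\sigma^2r$ has $2^r$ subsets of size $\sigma r$ whose pairwise intersections have size less than $r$.*

*Proof.* This is the standard greedy construction of codes. The fraction of words in $[6\sigma]^{\sigma r}$ that agree with a given word in at least $r$ places is at most
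$$\binom{\sigma r}r(6\sigma)^{-r}\le(e/6)^r<2^{-r}.$$
So we can pick $2^r$ words, any two of which agree in fewer than $r$ places. Take their graphs in $[\sigma r]\times[6\sigma]$. ∎

### C.2 Deterministic algorithms

Let $r=\lfloor\sqrt{\log n}/(6\sigma)\rfloor$. If $r<\log\sigma$, then either $r=0$ or $2^r<\sigma\le\log n$, and the claimed bound is below 1. So assume $r\ge\log\sigma$.

Take $M=2^r$, $Q=6\sigma^2r$ and $\omega_k=1/(\sigma r)$. Let the $P_h$ be the sets of Lemma 4, and let each $\sim_k$ be equality. Then (2) holds, $a_kD_k=U$, and
$$\log n_0=Q\log\sigma+(Q+1)(r+1)\le5Qr=30\sigma^2r^2\le\log n .$$

Run the algorithm with $B=MU/8$, answering every observation with $0$. Since $B<(M-1)U/2$, some branch $h$ that does not contain the output receives fewer than $U/2$ pulls. In each stage $(h,k)$, fewer than half of the edges are pulled $D_k$ times. Hence the stage has a strand in which at least half of the edges are pulled fewer than $D_k$ times.

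Plant $Z^*$ on these strands and mark these edges. On this instance the algorithm again sees only zeros, so it errs. By Lemma 3 its price is at least $B/(2QU)\ge2^r/(16\log n)$.

### C.3 Randomized algorithms

A randomized algorithm could test a long strand by sampling a few of its edges. To prevent this, we arrange that
$$m_k\ge2^r\sigma^k\quad\text{for all }k,\tag{3}$$
where now $\Gamma=13\sigma^3$ and $r=\lfloor\sqrt{\log n}/(2\Gamma^\sigma)\rfloor$. We may assume $r\ge1$.

Put $r_b=r\Gamma^b$ for $b=0,\dots,\sigma$. The branches are the bit strings of length $r_\sigma$. The types form consecutive blocks $b=1,\dots,\sigma$, as follows.

- Block $b$ has $6\sigma^2r_{b-1}$ types, each of weight $1/(\sigma^2r_{b-1})$.
- The part of $P_h$ in block $b$ is the set from Lemma 4, applied with $r_{b-1}$, that is indexed by the first $r_{b-1}$ bits of $h$. It has weight $1/\sigma$.
- For $k$ in block $b$, we put $h\sim_kh'$ if the first $r_b$ bits agree. Thus $m_k=2^{r_b}$.

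To check (2), let $b\ge0$ be least such that $h$ and $h'$ differ within their first $r_b$ bits. Blocks before $b$ contribute nothing. Block $b$, if $b\ge1$, contributes at most $1/\sigma$. In each later block the two branches use different sets from Lemma 4, so it contributes at most $1/\sigma^2$.

To check (3), note that a type $k$ in block $b$ has $k\le12\sigma^2r_{b-1}$. Hence $\log(\sigma^k)\le12\sigma^3r_{b-1}\le r_b-r$. Finally, $Q\le r_\sigma$ and $\log\sigma\le r_\sigma$, so
$$\log n_0\le r_\sigma^2+(r_\sigma+1)^2\le4r_\sigma^2\le\log n.$$

Choose a branch uniformly, choose a uniform strand in each of its stages, and mark every edge of the resulting path $Z^*$. By (3), a given strand of type $k$ lies on $Z^*$ with probability
$$\frac{\sigma^k}{Ma_k}=\frac{D_k\sigma^k}{Um_k}\le\frac{D_k}{2^rU}.$$

Let $B=2^rU/4$. Fix the algorithm's random bits and answer every observation with $0$. Call a strand of type $k$ *tested* if one of its edges is pulled at least $D_k$ times in this run. The values $D_k$ of the tested strands sum to at most $B$, so $Z^*$ contains a tested strand with probability at most $1/4$.

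If it contains none, the run on the planted instance is identical to the run on zeros. The output of the latter equals $Z^*$ with probability at most $1/4$, since there are at least two branches and at least two strands per stage. The average success probability is therefore at most $1/2$, so on some planted instance it is below $2/3$. By Lemma 3 the price is at least $B/(2QU)\ge2^r/(8\log n)$. ∎

## D Proof of Theorem 4

### D.1 The algorithm

Take $\rho=2$, so that $L=1+\lceil\log n\rceil$. Define
$$j_1=0,\qquad j_{b+1}=j_b+1+\lfloor j_b/\log(L+1)\rfloor,$$
and let $\beta$ be the largest $b$ with $j_b\le L-1$. Since $j_2=1$ and $j_{b+1}\ge j_b(1+1/\log(L+1))$, we have $\beta=O((\log\log n)^2)$. We prove the theorem for all $\kappa\ge112\beta$.

For $b\le\beta$, let $G_b$ be the set of profiles with values in $\{0\}\cup\{2^{-j}:j_b\le j<j_{b+1}\}$. Such a profile is determined by how often it takes each nonzero value, so
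$$|G_b|\le(L+1)^{j_{b+1}-j_b}\le(L+1)2^{j_b},\qquad\sum_b|G_b|\le4n(L+1).$$
Put
$$\Lambda=\ln\big(24nL(L+1)\big),\quad q_b=\min\{1,\Lambda L2^{-j_b}\},\quad N=\big\lceil1+L^2+6\beta\Lambda L(L+1)\big\rceil.$$

Initialize as in Hedged Rejects, and observe each arm at every checkpoint it reaches. Repeat the following steps until one set remains, and output that set.

1. Consider each pair $(b,g)$ with $g\in G_b$ that has not been checked before and for which some plan $u$ has $w(\mathcal A,g,u)<1$. *Check* it: fix such a plan, select each arm independently with probability $q_b$, and raise each selected arm to level $\max\{T_i,u_i\}$.
2. Let $\hat g(k)$ be the largest value of $|\ell_{i,\tau_{k'}}-\ell_{i,\tau_{k''}}|$ over all $i$ and $k\le k'\le k''\le T_i$, or $0$ if there is none. Put $W=w(\mathcal A,\hat g,T)$ and $\hat E=\max_{\mathcal A}\hat\nu-\min_{\mathcal A}\hat\nu$.
3. If $\hat E>4\beta W$, remove one set with the largest $\hat\nu(Z)$. Otherwise, execute a plan that minimizes $w(\mathcal A,\hat g,\cdot)$.

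The algorithm gives up if step 3 calls for more than $1+L^2$ executions, or if the budget runs out. We analyze it without the second rule and bound the probability that this rule would apply. Note that $\hat g$ is a profile, that $\hat g\le2g^*$, and that $\hat g$ only grows over time.

Assume $B\ge4NH_\kappa$, so that Lemma 1 applies. Since $4N=O(\log^4n)$, it suffices to show success with probability at least $2/3$.

### D.2 Two likely events

The expected number of pulls in step 1 over the whole run is at most
$$\sum_b|G_b|\,q_b\frac B{2N}\le\beta\Lambda L(L+1)\frac B{2N}.$$
By Markov's inequality and the choice of $N$, the total number of pulls is at most $B$ with probability at least $5/6$.

Next, fix a check $(b,g)$ with plan $u$, and a level $k$. Rank the arms with $u_i>k$ in decreasing order of $|\ell_{i,\tau_k}-\ell_{i,\tau_{u_i}}|$. Because the adversary is oblivious, this ranking is determined before the arms are selected. If there are at least $\lceil2^{j_b}/L\rceil$ such arms, the conditional probability that none of the first $\lceil2^{j_b}/L\rceil$ is selected is at most $e^{-\Lambda}$. By a union bound, with probability at least $5/6$ this failure occurs for no check and no level. We assume this event from now on.

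Call $(i,k)$ *exceptional* for a check with plan $u$ if $u_i>k$ and $|\ell_{i,\tau_k}-\ell_{i,\tau_{u_i}}|>\hat g(k)$. At any time after the check, each level has fewer than $2^{j_b}/L$ exceptional arms. So the check has fewer than $2^{j_b}$ exceptional pairs. In particular it has none if $b=1$.

### D.3 The observed changes control the error

We claim that at every visit to step 3,
$${\rm err}\le\beta W+E/8.\tag{4}$$

Let $x=\kappa g^*/(2E)$, so that $w(\mathcal A,x,u^*)<1$. Say that level $k$ is in *band* $1$ if $x(k)\ge1$, and in band $b\in\{2,\dots,\beta\}$ if $2^{1-j_{b+1}}\le x(k)<2^{1-j_b}$. A level in no band has $x(k)<2^{1-L}\le1/n$.

Let $g_b$ be $x$ rounded down to the values allowed in $G_b$. Then $g_1=1$ on band 1, and $x\le2g_b$ on band $b\ge2$. Since $w(\mathcal A,g_b,u^*)<1$, the pair $(b,g_b)$ has been checked, say with plan $u^b$. As $\mathcal A$ only shrinks, we still have $w(\mathcal A,g_b,u^b)<1$.

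Fix $Z,Z'\in\mathcal A$. For each $i\in Z\triangle Z'$, define a walk on the levels that starts at $T_i$. While the current level $k$ lies in some band $b$ and $u_i^b>k$, move to $u_i^b$. The walk makes at most one move from each band, and ends at some level $k_i$. By the triangle inequality, $|\hat\nu_i-\nu_i|$ is at most $g^*(k_i)$ plus the absolute changes in the loss of arm $i$ along the moves. We sum three kinds of terms over $i$.

- **Endpoints.** If $k_i$ is in band $b$, then $u_i^b\le k_i$, so $g_b(k_i)\le g_b(u_i^b)<1$. This forces $b\ge2$ and gives $x(k_i)\le2g_b(u_i^b)$. If $k_i$ is in no band, then $x(k_i)\le1/n$. Hence $\sum_ig^*(k_i)\le(2E/\kappa)(1+2\beta)$.
- **Ordinary moves.** Consider a move from level $k$ in band $b$, where $(i,k)$ is not exceptional for the check $(b,g_b)$. It contributes at most $\hat g(k)\le\hat g(T_i)$. These moves total at most $\beta W$.
- **Exceptional moves.** There are none from band 1, and fewer than $2^{j_b}$ from band $b\ge2$. Each contributes at most $2g^*(k)\le(2E/\kappa)\cdot4\cdot2^{-j_b}$. They total at most $(2E/\kappa)\cdot4\beta$.

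The sum is at most $\beta W+14\beta E/\kappa$, which proves (4).

### D.4 Correctness and termination

Suppose inductively that $Z^*\in\mathcal A$. Then $E=\max_{\mathcal A}\nu-\min_{\mathcal A}\nu$, so $|\hat E-E|\le{\rm err}$.

If step 3 removes a set, then (4) gives $4\beta W<\hat E\le9E/8+\beta W$. Thus $\beta W<3E/8$ and ${\rm err}<E/2$. By (1), $Z^*$ survives.

If step 3 calls for an execution, then $7E/8-\beta W\le\hat E\le4\beta W$, so $W\ge E/(6\beta)$. Let $y=\kappa\hat g/(4E)$, evaluated at this moment. Before the execution,
$$w(\mathcal A,y,T)\ge\frac\kappa{24\beta}>4.\tag{5}$$
Since $y\le x$, the plan $u^*$ has width below 1 for $y$, and so does the executed plan. Hence $w(\mathcal A,y,T)<1$ at all later times.

The vectors $y$ of successive calls are coordinatewise non-decreasing, because $\hat g$ grows and $E$ shrinks. Give level $k$ the score
$$\phi(k)=\big\lceil\log\min\{2,\max\{y(k),2^{1-L}\}\}\big\rceil\in\{1-L,\dots,1\}.$$
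Suppose that two consecutive calls, with vectors $y$ and $y'$, had the same scores. Then $y'(k)\le2y(k)+2/n$ at every level with $y(k)<1$. At the second call $w(\mathcal A,y,T)<1$, so only such levels occur in the sums defining the width. It follows that $w(\mathcal A,y',T)<4$, contradicting (5).

Some score therefore rises between any two consecutive calls. Each of the $L$ scores can rise at most $L$ times, so there are at most $1+L^2$ calls. On the two events of D.2, which hold together with probability at least $2/3$, the algorithm never gives up and returns $Z^*$. ∎
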